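# A SHORT PROOF OF CONSISTENCY FOR THE SMOOTHED MINIMUM DISTANCE ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Devroye proved that, under two separation conditions, one obtains consistent density estimates by minimizing the $L_1$ distance between a kernel estimate and a class of densities over all smoothing factors. We give a short proof from first principles. One deterministic inequality bounds the variation of the kernel estimate, at every smoothing factor at once, in terms of the error of a single box estimate. It replaces both the discretization in the original proof and the theorem on data-based smoothing factors quoted there. The kernel may be any density. A brief additional argument gives almost sure convergence under the same hypotheses.

**Keywords and phrases.** Minimum distance estimate, kernel estimate, data-based smoothing factor, $L_1$ consistency.

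**2020 Mathematics Subject Classifications:** Primary 62G07; secondary 62G20.

## 1. Introduction.

Suppose that an unknown density is believed to lie in a class $\mathcal G$. The smoothed minimum distance method, which originates with Cao, Cuevas and Fraiman (1995), fits a member of $\mathcal G$ and a kernel estimate to each other. The resulting smoothing factor depends on the data and may fall anywhere in $(0,\infty)$. The main task in a consistency proof is to control the kernel estimate at this random smoothing factor. We show that the triangle inequality and the variance of a binomial count are enough for that task.

Let $X_1,X_2,\ldots$ be independent with common density $f$ on $\mathbb R^d$, and let $\mu_n$ be the empirical measure of the first $n$ of them. For an integrable function $u$ and $h>0$, put

$$\|u\|=\int|u|\ ,\qquad u_h(x)=\frac1h\,u\!\left(\frac{x}{h^{1/d}}\right).$$

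The kernel $K$ is a density, and the kernel estimate is

$$f_{nh}(x)=K_h*\mu_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)\ .$$

Let $(g_n,H)$ be any pair that minimizes $\|g-f_{nh}\|$ over $g\in\mathcal G$ and $h>0$. As in Cao and Devroye (1996), the existence of such a (measurable) pair is part of the setting.

THE DIMENSION. Cao and Devroye write their formulas with the one-dimensional normalization $(1/h)K(x/h)$, so for $d=1$ our notation is theirs. For $d>1$, our $h$ is the $d$-th power of the usual bandwidth. With this convention the statements and proofs are the same in every dimension.

THE EARLIER PROOF. The only previous proof known to us is that of Cao and Devroye (1996). It rests on two results.

The first is their Lemma 1, which says that $\|f_{nh}-K_h*f\|\to0$ uniformly over $h\ge\delta$. Its proof uses a geometric grid of smoothing factors, convergence at each grid point, continuity under dilations between grid points, and a separate argument for large $h$.

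The second is quoted from Devroye and Györfi (1985, Chapter 6, Theorem 1): a kernel estimate with a data-based $H$ is $L_1$ consistent when $H\to0$ and $nH\to\infty$. This extends the theorem of Devroye (1983) for deterministic smoothing factors. See also Devroye and Penrod (1984).

We use neither result. Inequality (3) below takes the place of both, and it requires no grid, no division into ranges of $h$, and no exponential bound. The proof of Theorem 1 quotes no theorem on density estimation.

RELATED IDEAS. We keep from Cao and Devroye the comparison with the pair $(f,n^{-1/2})$ and the way their two conditions are turned into statements about $H$, although we apply the conditions in the opposite order. Our inequality passes through a twice smoothed empirical measure. Such auxiliary estimates are central to the selection rule of Goldenshluger and Lepski (2011), who control them by uniform bounds for empirical processes. For the normal kernel, the semigroup property makes $\|f_{nh}-K_h*f\|$ nonincreasing in $h$, a device that we recall from Eggermont and LaRiccia (2001). One may read (3) as an approximate form of this monotonicity that holds for every kernel. The passage from pointwise bounds to $L_1$ bounds in (4) is the classical argument of Scheffé (1947).

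## 2. The main result.

THEOREM 1 (Cao and Devroye, 1996). *Suppose that $f\in\mathcal G$, that $K$ is a density, and that the following hold.*

*(i) For each $\delta>0$,*

$$c(\delta)\stackrel{\rm def}{=}\inf_{g\in\mathcal G,\ h\ge\delta}\|g-K_h*f\|>0\ .$$

*(ii) To each finite $M>0$ and each $\epsilon>0$ correspond $a>0$ and $n_0$ for which*

$$\mathbf P\left\{\inf_{g\in\mathcal G,\ h\le M/n}\|f_{nh}-g\|\ge a\right\}\ge1-\epsilon\qquad(n\ge n_0)\ .$$

*Then $\|f_{nH}-f\|\to0$ and $\|g_n-f\|\to0$ in probability.*

The original paper also assumes that $K$ is almost everywhere continuous. That assumption is not needed here.

In the proof, condition (ii) gives $nH\to\infty$, which by itself disposes of the variation term $\|f_{nH}-K_H*f\|$. Condition (i) then gives $H\to0$, which disposes of the bias.

## 3. Proof of Theorem 1.

We need two textbook properties of convolution. If $u$ is integrable, $\nu$ is a probability measure or a density, and $L$ is a density, then

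$$\|u*\nu\|\le\|u\|\ , \tag{1}$$

$$\lim_{t\downarrow0}\|u-u*L_t\|=0\ . \tag{2}$$

The first follows from Fubini's theorem. For the second, bound the norm by $\int\|u-u(\cdot-t^{1/d}y)\|\,L(y)\,dy$, and use the continuity of translation in $L_1$ and dominated convergence.

LEMMA 1. *Let $f$ and $K$ be arbitrary densities. Let $T=T_n$ be positive random variables, depending on the data in any way, such that $nT\to\infty$ in probability. Then*

$$\mathbf E\|f_{nT}-K_T*f\|\to0\ .$$

PROOF OF LEMMA 1. Fix $m>0$. Let $U$ be the uniform density on $[-1/2,1/2]^d$, and consider the box estimate $p_n=U_{m/n}*\mu_n$. For every $h>0$,

$$f_{nh}-K_h*f=(K_h-K_h*U_{m/n})*\mu_n+K_h*(p_n-f)\ .$$

Apply (1) to both terms. Since $K_h-K_h*U_{m/n}=(K-K*U_{m/(nh)})_h$, and rescaling preserves the norm, we obtain

$$\|f_{nh}-K_h*f\|\le\|K-K*U_{m/(nh)}\|+\|p_n-f\|\ . \tag{3}$$

On the right, the first term does not involve the data and the second does not involve $h$. The inequality holds for every sample and every $h$, so we may put $h=T$. The first term is then at most $2$ and tends to zero in probability by (2). Hence its expectation tends to zero.

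For the second term, note that $mp_n(x)$ is the number of observations in the cube of volume $m/n$ centered at $x$. This count is binomial with mean $mq_n(x)$, where $q_n(x)$ is the average of $f$ over the cube. Its variance is at most its mean, so by the Cauchy-Schwarz inequality,

$$\mathbf E|p_n(x)-f(x)|\le|q_n(x)-f(x)|+\sqrt{q_n(x)/m}\ .$$

By Lebesgue's differentiation theorem, $q_n\to f$ almost everywhere. As $p_n$ and $f$ are densities,

$$\begin{aligned}
\mathbf E\|p_n-f\|=2\int\mathbf E(f-p_n)_+
&\le2\int\min\left(f,\ |q_n-f|+\sqrt{q_n/m}\right)\\
&\longrightarrow\ 2\int\min\left(f,\sqrt{f/m}\right)\stackrel{\rm def}{=}r(m)\ ,
\end{aligned}\tag{4}$$

the convergence being dominated by $f$. Thus $\limsup_n\mathbf E\|f_{nT}-K_T*f\|\le r(m)$ for every $m$. Finally, $r(m)\to0$ as $m\to\infty$, again by dominated convergence. □

We turn to the theorem. Write

$$D_n=\|g_n-f_{nH}\|\ ,\qquad V_n=\|f_{nH}-K_H*f\|\ .$$

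By the triangle inequality,

$$\max\big(\|f_{nH}-f\|,\ \|g_n-f\|\big)\le D_n+V_n+\|K_H*f-f\|\ . \tag{5}$$

We show that the three terms on the right tend to zero in probability, taking them in order.

Since $f\in\mathcal G$, the pair $(f,h)$ with $h=n^{-1/2}$ competes in the minimization. By (2) and Lemma 1,

$$D_n\le\|f-K_h*f\|+\|K_h*f-f_{nh}\|\to0\quad\text{in probability.} \tag{6}$$

Next, take $M,\epsilon,a,n_0$ as in (ii). If $nH\le M$, then $D_n$ is at least the infimum in (ii). For $n\ge n_0$, therefore,

$$\mathbf P\{nH\le M\}\le\epsilon+\mathbf P\{D_n\ge a\}=\epsilon+o(1)\ .$$

So $nH\to\infty$ in probability, and Lemma 1 gives $V_n\to0$ in probability.

Lastly, if $H\ge\delta$, then $c(\delta)\le\|g_n-K_H*f\|\le D_n+V_n$. By (i),

$$\mathbf P\{H\ge\delta\}\le\mathbf P\{D_n+V_n\ge c(\delta)\}\to0\ .$$

So $H\to0$ in probability, and by (2) the last term of (5) tends to zero in probability. Theorem 1 is proved. □

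## 4. Almost sure convergence.

This section is not needed for Theorem 1. Because (3) holds sample by sample, the same argument yields a stronger conclusion.

THEOREM 2. *Under the hypotheses of Theorem 1, $\|f_{nH}-f\|\to0$ and $\|g_n-f\|\to0$ almost surely.*

We use the bounded difference inequality of McDiarmid (1989), in the way that Devroye (1991) applies it to $L_1$ errors. If $Z_n$ is a measurable function of $n$ independent observations that changes by at most $2/n$ when any one of them is altered, then

$$\mathbf P\{|Z_n-\mathbf EZ_n|\ge t\}\le2e^{-nt^2/2}\qquad(t>0)\ .$$

By the Borel-Cantelli lemma, $Z_n-\mathbf EZ_n\to0$ almost surely.

PROOF OF THEOREM 2. Altering one observation moves $p_n$, and every $f_{nh}$, by at most $2/n$ in $L_1$. The inequality therefore applies to $\|p_n-f\|$ and to

$$Z_{n,M}=\inf_{g\in\mathcal G,\ h\le M/n}\|f_{nh}-g\|\ .$$

(The latter is measurable, being an infimum of continuous functions of the sample.) Condition (ii) with $\epsilon=1/2$ gives $\mathbf EZ_{n,M}\ge a/2$ for $n\ge n_0$. Together with (4), this shows that almost surely, for all positive integers $m$ and $M$,

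$$\limsup_{n\to\infty}\|U_{m/n}*\mu_n-f\|\le r(m)\qquad\text{and}\qquad\liminf_{n\to\infty}Z_{n,M}>0\ .$$

Fix an outcome with these properties. Letting first $n$ and then $m$ tend to infinity in (3), we see that

$$\|f_{nh_n}-K_{h_n}*f\|\to0\quad\text{for every sequence }(h_n)\text{ with }nh_n\to\infty\ . \tag{7}$$

The bound in (6) now gives $D_n\to0$. For each $M$ we thus have $D_n<Z_{n,M}$ for all large $n$, which forces $nH>M$. So $nH\to\infty$, and $V_n\to0$ by (7). For each $\delta>0$ we then have $D_n+V_n<c(\delta)$ for all large $n$, which forces $H<\delta$. So $H\to0$, and (2) and (5) complete the proof. □
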